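\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\bbS}{\mathbb S^2}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bE}{\mathbf E}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}

\title{Uniqueness for electromagnetic sources with generic algebraic support from multi-frequency phased and phaseless far field data at three or four directions}
\author{Claude}
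\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the exact shape of an electromagnetic source is determined by multi-frequency far field data at a few observation directions. The support is a bounded set $\{f<0\}$, where $f$ is a real polynomial of degree $d\ge4$, and the current on it is the restriction of an unknown entire vector field. Uniqueness is understood among all such sources of degree at most $d$. For generic $f$, we prove that nonzero data at one direction determine the support up to precisely the affine maps that preserve every plane normal to that direction. Consequently, nonzero data at three linearly independent directions determine the support, whatever its degree and topology. For polynomial currents, the modulus of one nonzero tangential component at each of four directions in general position determines the support up to translation and point reflection, with no reference dipole. The numbers three and four cannot be lowered. The genericity conditions are explicit, and the supports satisfying them approximate every smooth shape. The proofs combine the monodromy of the Radon transform, Torelli's theorem and differential Galois theory.

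\medskip\noindent{\bf Keywords:} Inverse electromagnetic source problem, sparse data, phaseless far field data, uniqueness, algebraic domains.

\medskip\noindent{\bf AMS subject classifications:} 35R30, 78A46, 44A12, 14D05
\end{abstract}

\section{Introduction}
The inverse source problem for the Maxwell equations asks us to identify a current from the field it radiates. It underlies antenna diagnostics and the localization of neural activity. At one frequency many currents do not radiate at all \cite{AM}, and so one measures over a band of frequencies.

Often the receivers occupy only a few directions. For acoustic waves, multi-frequency data at one direction determine, under a noncancellation condition, the smallest strip normal to that direction which contains the support \cite{AHLS,GS,SK}. Ji and Liu \cite{JL} proved the electromagnetic version and concluded that three independent directions give a rough picture of the support. They also noted the absence of exact uniqueness theorems for sources observed from finitely many directions. The later exact results known to us use a number of directions that grows with the complexity of the source. This is so for point sources \cite{JL2} and for planar supports made of polygons and annuli, where Liu and Shi \cite{LS} locate $N$ corners from $2N$ pairs of opposite directions. Domains with an algebraic boundary of degree $d$, a class familiar from other inverse problems \cite{APST}, can be recovered from their moments up to order $3d$ when the density is constant \cite{LP}. Each direction supplies one combination of the moments of each order, so in $\R^3$ this route needs on the order of $d^2$ directions. One is led to ask: \emph{can a fixed number of directions determine the exact shape of sources of unbounded complexity?}

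A further difficulty is that often only intensities are recorded. They do not change when the source is translated. At a single direction they also do not change when zeros of the far field are reflected across the real frequency axis \cite{Ak}, which typically produces uncountably many solutions. In \cite{JL} the phase is restored by adding a known magnetic dipole with up to three strengths. The reference-free results for convex shapes in \cite{EL,LLSY} use the Fourier modulus on a sphere or on the whole space, whereas sparse directions give it on finitely many lines.

Here we address both issues for supports $D=\{f<0\}$, where $f$ is a generic real polynomial of degree $d\ge4$. The support need not be convex or connected. The current is an unknown entire vector field, for instance a constant, a polynomial or a superposition of plane waves. We assume that the measured data are not identically zero at any of the directions used. Among all sources of this kind of degree at most $d$, generic or not, we prove the following.
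\begin{itemize}
\item One direction determines $D$ up to an affine map preserving every plane normal to that direction (Theorem \ref{one}). This is a converse of Cavalieri's principle.
\item Three independent directions determine $D$ (Theorem \ref{three}). They also determine the current among polynomial currents of degree at most $d-2$ (Theorem \ref{current}).
\item For polynomial currents, phaseless data at four directions in general position determine $D$ up to translation and point reflection, with no reference source (Theorem \ref{four}).
\end{itemize}
The numbers three, four and $d-2$ are optimal. When two generic sources are compared, no assumption on their degrees is needed beyond $d\ge4$. These are uniqueness theorems based on analytic continuation, and we claim no stability estimate or numerical scheme. Balls and polyhedra are not covered, although they can be approximated by supports that are.

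The analytic continuation of section volumes by Picard--Lefschetz theory was developed by Arnold and Vassiliev for Newton's problem on integrable ovals; see \cite{ABKVY,Va}. The observation that a period vanishing on one vanishing cycle vanishes on all of them goes back to Ilyashenko \cite{Il}. We combine these ideas with Deligne's rigidity argument for families of abelian varieties \cite[\S4]{De} and with Torelli's theorem, in order to recover the surface itself. The link between phase retrieval and irreducibility is classical for polynomials in several variables \cite{BS}. Our far field depends on one variable only, but we show that it becomes irreducible when regarded as a function on its differential Galois group. That group is computed by the torus argument of Gabber and Katz \cite{Ka}.

Section \ref{setting} sets up the two inverse problems and the genericity conditions. Section \ref{phased} treats phased data, and section \ref{phaseless} treats phaseless data.

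\section{Electromagnetic sources with algebraic support}\label{setting}
In a homogeneous lossless medium with permittivity $\epsilon$ and permeability $\mu$, let $\bE$ be the radiating solution of
\[
\operatorname{curl}\operatorname{curl}\bE-k^2\bE=i\omega\mu\,\bJ\,1_D\quad\text{in }\R^3,\qquad k=\omega\sqrt{\epsilon\mu}\in K:=(k_{\min},k_{\max}),
\]
where $0<k_{\min}<k_{\max}$. With the normalization of \cite{JL}, its far field pattern is
\begin{equation}\label{far}
\bE^\infty(\hx,k)=i\omega\mu(\mathbb I-\hx\hx^{\rm T})\int_De^{-ik\hx\cdot\by}\bJ(\by)\,d\by,\qquad \hx\in\bbS.
\end{equation}
An \emph{algebraic source of degree $d$} consists of a real polynomial $f$ of degree $d$, for which $D=\{\by\in\R^3:f(\by)<0\}$ is bounded and nonempty, and an entire map $\bJ:\C^3\to\C^3$. We call $D$ its support. Objects belonging to a second algebraic source carry a tilde.

Given $\hx\in\bbS$, choose orthonormal coordinates $(u,v,t)$ with $t=\hx\cdot\by$. Let $\be\perp\hx$ be a unit vector and put $g=\be\cdot\bJ$. Then $\be\cdot\bE^\infty(\hx,k)=i\omega\mu I_g(k)$, where
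\begin{equation}\label{radon}
I_g(k):=\int_Dg\,e^{-ikt}d\by=\int_\R A(t)e^{-ikt}dt,\qquad A(t):=\int_{D_t}g(u,v,t)\,du\,dv,
\end{equation}
and $D_t$ is the section of $D$ at height $t$. The function $I_g$ is entire, so its values on $K$ determine $A$. We consider the following versions of the first two problems of \cite{JL}.
\begin{itemize}
\item {\bf IP1:} \emph{Determine $D$ from $\be_j\cdot\bE^\infty(\hx_j,k)$, $k\in K$, at a few directions $\hx_j$, where $\be_j\perp\hx_j$.}
\item {\bf IP2:} \emph{Determine $D$ from the moduli $|\be_j\cdot\bE^\infty(\hx_j,k)|$, $k\in K$.}
\end{itemize}
By \eqref{far}, the data in {\bf IP2} are unchanged by translations and by the reflection
\begin{equation}\label{reflect}
(D,\ \bJ(\by))\longmapsto(-D,\ \ov{\bJ(-\by)}).
\end{equation}

Let $f_d$ be the leading form of $f$, let $X\subset\PP^3$ be the complex projective surface defined by $f$, and put $n=d(d-1)^2$.

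\begin{definition}\label{reg}
The direction $\hx$ is \emph{regular} for $f$ if
\begin{itemize}
\item[(R1)] $f_d,\pa_uf_d,\pa_vf_d$ have no common zero in $\C^3\setminus\{0\}$;
\item[(R2)] $t$ takes $n$ distinct values $t_1,\dots,t_n$ on the solutions in $\C^3$ of $f=f_u=f_v=0$.
\end{itemize}
It is \emph{strongly regular} if in addition
\begin{itemize}
\item[(R3)] the differences $t_a-t_b$, $a\ne b$, are pairwise distinct.
\end{itemize}
The support $D$ is \emph{asymmetric} if the identity is the only affine bijection of $\R^3$ mapping $D$ onto itself.
\end{definition}

Under (R1), B\'ezout's theorem gives $n$ solutions of $f=f_u=f_v=0$, counted with multiplicity. So (R2) says that they are simple, that is, $f_t\,(f_{uu}f_{vv}-f_{uv}^2)\ne0$ there, and that they have distinct heights. By Euler's identity, (R1) says that the curve $\{f_d=0\}$ in the plane at infinity is smooth and transversal to the line $t=0$. Thus $\hx$ is regular exactly when $X$ is nonsingular and the planes $\{t=\text{const}\}$, together with the plane at infinity, cut out a Lefschetz pencil on $X$ whose member at infinity is smooth.

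If $X$ is nonsingular, then $\pa D$ is the real zero set of $f$. It is a smooth surface and is Zariski dense in $X$. Hence every affine symmetry of $D$ is a projective automorphism of $X$.

\begin{theorem}\label{generic}
Let $d\ge4$.
\begin{itemize}
\item[(i)] Fix finitely many directions. For all real $f$ of degree $d$ outside a proper algebraic subset of the coefficient space, these directions are strongly regular and $X$ has no nontrivial projective automorphism.
\item[(ii)] If $X$ and its curve at infinity are nonsingular, then almost every $\hx\in\bbS$ is regular for $f$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Since real polynomials are Zariski dense, we may allow complex coefficients. The assertion on automorphisms is in \cite{MM,Po}. For the rest it suffices to treat one direction. Condition (R1) is the nonvanishing of a resultant. Given (R1), the other two conditions are the nonvanishing of symmetric polynomials in the $t_a$, which are regular functions of the coefficients. So the conditions define a Zariski open set, and we must show that it is not empty.

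Every nonsingular surface carries a Lefschetz pencil \cite[Ch.~2]{Vo}. A projective change of coordinates then gives an $f$ satisfying (R1) and (R2). Let $\by_a$ be the solution of height $t_a$. Under the perturbation $f+sq$ we have $dt_a/ds=-q(\by_a)/f_t(\by_a)$ at $s=0$. A cubic $q$ can take prescribed values at any four points. Hence no nontrivial linear combination of at most four of the $t_a$ vanishes identically near $f$, and a small perturbation of $f$ satisfies (R3).

(ii) In the dual projective space, the plane at infinity is a point outside the dual surface $X^\vee$, and our pencils are the lines through this point. All of them, apart from a proper algebraic subset, meet $X^\vee$ transversally at smooth points. Such lines are Lefschetz pencils \cite[Ch.~2]{Vo}.
\end{proof}

The word \emph{generic} always refers to (i). Generic supports approximate every bounded smooth open set in $C^r$, for any $r\geq1$. Indeed, take a smooth defining function equal to $1$ for $|\by|\ge R$ and approximate it in $C^r$ on $|\by|\le3R$ by a polynomial. Add $(|\by|/2R)^{2N}$ with $N$ large, and perturb the coefficients slightly.

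\section{Uniqueness for {\bf IP1}}\label{phased}
We begin with the analytic continuation of the function $A$ in \eqref{radon}. Let $d\ge4$ and let $\hx$ be regular for $f$. Put
\[
\Sigma=\{t_1,\dots,t_n\},\qquad C_t=\{(u,v)\in\C^2:f(u,v,t)=0\}.
\]
For $t\notin\Sigma$ the projective closure $\ov C_t$ is a smooth curve of genus $p=(d-1)(d-2)/2\ge3$. Write $V_\Z=H_1(\ov C_t,\Z)$ and $V=V_\Z\otimes\C$. The natural map $\pi:H_1(C_t,\C)\to V$ preserves the intersection form $\langle\cdot,\cdot\rangle$, which is unimodular on $V_\Z$.

Picard--Lefschetz theory \cite{La}, \cite[Ch.~2--3]{Vo} provides vanishing cycles $\delta_1,\dots,\delta_n\in H_1(C_t,\Z)$ at a base point $t\notin\Sigma$, with the following properties.
\begin{itemize}
\item[(L1)] The monodromy group is generated by the maps $T_a\gamma=\gamma\pm\langle\gamma,\delta_a\rangle\delta_a$, which correspond to loops around the points $t_a$.
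\item[(L2)] The complex span $W$ of the $\delta_a$ is the kernel of $H_1(C_t,\C)\to H_1(X\cap\C^3,\C)$.
\item[(L3)] The classes $\pi\delta_a$ generate $V_\Z$ and are conjugate under monodromy up to sign.
\end{itemize}
Properties (L1) and (L2) are usually stated for compact curves. They also hold for $C_t$, because the $d$ deleted points are fixed smooth points of all the $\ov C_t$, so the trivializations can be chosen to preserve them. In (L3) we have used $H_1(X,\Z)=0$. Note that (L3) gives $\pi\delta_a\ne0$ for all $a$.

The minimum of $t$ on $\ov D$ belongs to $\Sigma$. We call it $t_1$, and we take the base point on the real axis just to its right, joined to $t_1$ by a segment.

A \emph{period map} is a linear map $P$ from $W$ to holomorphic germs at the base point, continuable along all paths in $\C\setminus\Sigma$, which turns monodromy into analytic continuation. Given an entire $g$, choose an entire $g_1$ with $\pa_ug_1=g$. Then
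\[
P_g(\gamma)(t)=\int_{\gamma(t)}g_1(u,v,t)\,dv
\]
is a period map, where $\gamma(t)$ is the transport of $\gamma$ to $C_t$. If $P$ is a period map and $L$ is a differential operator with polynomial coefficients, then $LP$ is a period map.

\begin{lemma}\label{mono}
\begin{itemize}
\item[(i)] Every proper invariant subspace of $W$ lies in $\ker\pi$. The monodromy group of $V$ is infinite, and each of its subgroups of finite index acts irreducibly.
\item[(ii)] Let $P\ne0$ be a period map. Then $P(W)$ is spanned by the continuations of $P(\delta_1)$ and has $V$ as a quotient representation. For each $a$, some element of $P(W)$ is ramified at $t_a$.
\item[(iii)] We have $A=\pm P_g(\delta_1)$ on an interval $(t_1,t_1+\varepsilon)$. If $I_g\not\equiv0$, then $P_g\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $N\subset W$ be invariant with $\pi N\ne0$. By (L3), $\langle\gamma,\delta_a\rangle\ne0$ for some $\gamma\in N$ and some $a$. Then $\delta_a\in N$ by (L1), and $\pi N=V$ by (L3). Now every $\delta_b$ pairs nontrivially with $N$, so $N=W$. In particular $V$ is irreducible. The remaining claims follow from $T_a^r-1=r(T_a-1)$, since a subgroup of finite index contains a power of each $T_a$.

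(ii) By (i), the orbit of $\delta_1$ spans $W$, and $\ker P\subset\ker\pi$. This gives the first sentence and shows that $P(\delta_a)\ne0$. If $\langle\gamma,\delta_a\rangle\ne0$, then $P(\gamma)$ is ramified at $t_a$ by (L1).

(iii) For real $t\notin\Sigma$ the cycle $\pa D_t$ bounds, up to sign, the part of $\pa D$ below height $t$. By (L2) it is the transport of an element of $W$. Green's formula gives $A(t)=\int_{\pa D_t}g_1\,dv$. Hence $P_g=0$ implies $A=0$ almost everywhere. The minimum $t_1$ is attained at a single nondegenerate critical point. Near it, $t-t_1=\xi^2+\eta^2$ in real analytic coordinates on $\pa D$. For $t$ slightly larger than $t_1$, the oval $\pa D_t$ is therefore the vanishing cycle $\pm\delta_1$.
\end{proof}

The next proposition is the main step. The differential operators in it are needed only for phaseless data.

\begin{proposition}\label{torelli}
Consider two algebraic sources with $\deg\wt f\le d=\deg f$ and $d\geq4$, and let $\hx$ be regular for $f$. Let $A,\wt A$ be defined by \eqref{radon} with entire functions $g,\wt g$, where $I_g\not\equiv0$. Suppose that
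\[
LA=\wt L\wt A
\]
as distributions on $\R$, where $L\ne0$ and $\wt L$ are differential operators with constant coefficients. Then there is an affine bijection $\Phi$ of $\R^3$ with $t\circ\Phi=t$ and $\wt D=\Phi(D)$.
\end{proposition}
\begin{proof}
\emph{Step 1: the monodromy representations agree.} Let $\wt C_t$ be the reduced affine curve $\{\wt f(\cdot,\cdot,t)=0\}$. Let $\widehat C_t$ be the normalization of its projective closure, which may be disconnected. Choose a Zariski open set $U\subset\C\setminus\Sigma$ over which the curves $\widehat C_t$ form a smooth projective family and the maps to the closures of the $\wt C_t$ are topologically locally trivial. We also require that the points of $\widehat C_t$ above infinity and above the singular points form unramified coverings of $U$.

Then $\pi_1(U)$ acts on $H_1(\wt C_t,\C)$. This representation has a filtration with three graded pieces. The first is spanned by loops around the points at infinity. The second is $\wt V:=H_1(\widehat C_t,\C)$. The third accounts for the identification of points at the singularities. The first and third are subquotients of permutation representations, so they have finite monodromy.

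Choose an entire $\wt g_1$ with $\pa_u\wt g_1=\wt g$. A cycle on $\wt C_t$ lifts to a chain on $\widehat C_t$ whose endpoints move holomorphically with $t$. So integration of $\wt g_1\,dv$ defines a monodromy equivariant map $\wt P$ from $H_1(\wt C_t,\C)$ to multivalued holomorphic functions on $U$. On a suitable subinterval of $(t_1,t_1+\varepsilon)\cap U$, the boundaries of the bounded semialgebraic sets $\wt D_t$ form a continuous family of cycles $\wt\gamma(t)$ on $\wt C_t$. On this subinterval
\[
\pm LP_g(\delta_1)=\wt L\wt P(\wt\gamma).
\]
By Lemma \ref{mono}, $P_g(W)$ contains ramified functions, while all solutions of $Lw=0$ are entire. Hence $LP_g\ne0$. By Lemma \ref{mono}(ii), the span of the continuations of the left side along loops in $U$ has $V$ as a quotient. The right side shows that this span is a subquotient of $H_1(\wt C_t,\C)$. Since $V$ is irreducible with infinite monodromy, it is a composition factor of $\wt V$.

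The genera of the components of $\widehat C_t$ therefore add up to at least $p$. By the genus formula, a reduced plane curve of degree at most $d$ has this property only if it is smooth of degree $d$. Thus $\wt V\cong V$. Moreover $\wt f$ is irreducible of degree $d$, and $\widehat C_t$ is a smooth plane section of $\wt X$. This plane misses the singular locus of $\wt X$, which is consequently finite.

\emph{Step 2: the sections are isomorphic.} By Schur's lemma the equivariant maps $V\to\wt V$ form a line, and this line is defined over $\mathbb Q$. So we may identify $\wt V_\Z$ with an invariant sublattice $\Lambda\subset V_\Z$ of finite index. Let $r$ be the least positive integer with $r\pi\delta_a\in\Lambda$. By (L3), $r$ does not depend on $a$ and $rV_\Z\subset\Lambda$. For $\gamma\in\Lambda$, (L1) shows that $r$ divides every $\langle\gamma,\pi\delta_a\rangle$, so $\gamma\in rV_\Z$ by unimodularity. Hence $\Lambda=rV_\Z$, and there is an equivariant isomorphism $\phi:V_\Z\to\wt V_\Z$. By Schur's lemma and unimodularity, $\phi$ preserves the intersection forms up to sign.

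We now use the theorem of the fixed part \cite[\S4.1]{De}, \cite[Theorem 7.22]{Sc}: for a polarized variation of Hodge structure on a smooth algebraic curve, the monodromy invariants form a Hodge substructure of every fiber. The variation $\operatorname{Hom}(V,\wt V)$ has weight zero and its invariants are $\C\phi$, so $\phi$ has type $(0,0)$. Thus $\phi$ is an isomorphism of Jacobians for every $t\in U$. The positivity in Riemann's bilinear relations shows that the sign above is $+$, so the principal polarizations correspond. By Torelli's theorem \cite[Ch.~VI]{ACGH}, $\ov C_t\cong\widehat C_t$ for all $t\in U$.

\emph{Step 3: the surfaces are birational.} The fiberwise isomorphisms between two families of smooth curves of genus at least two form a scheme that is finite and unramified over the base \cite[Theorem 1.11]{DM}. After shrinking $U$, the isomorphisms $\ov C_t\to\widehat C_t$ form a finite algebraic covering of $U$, and so do the automorphisms of $\ov C_t$.

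The action on $V$ of an automorphism of $\ov C_t$ therefore commutes with a subgroup of finite index in the monodromy group. By Lemma \ref{mono}(i) it is a scalar, hence $\pm1$. Automorphisms act faithfully on homology in genus at least two, and $-1$ is induced only by a hyperelliptic involution. A smooth plane curve of degree $d\ge4$ is not hyperelliptic, so the automorphism is the identity. The covering of isomorphisms thus has one sheet. It defines a birational map $\Phi:X\dashrightarrow\wt X$ with $t\circ\Phi=t$, and there is no other such map.

\emph{Step 4: the map is affine.} Choose a composition of point blow-ups $\beta:Y\to X$ such that $\rho=\Phi\circ\beta$ is a morphism. A general plane section of $\wt X$ avoids the singular points and the finitely many other points over which $\rho$ is not an isomorphism. Its preimage $B\subset Y$ is a smooth curve of genus $p$ with $B^2=d$. By adjunction, $K_Y\cdot B=2p-2-d=d(d-4)$.

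Let $H$ be the class of a plane section of $X$. Then $K_Y=(d-4)\beta^*H+\sum m_iR_i$, where the $R_i$ are the irreducible exceptional curves of $\beta$ and $m_i\ge1$. The pullback by $\rho$ of a general plane $\{t=\text{const}\}$ contains the strict transform of $\ov C_t$. So $\beta_*B$ is linearly equivalent to $H+Z$ with $Z$ effective or zero. It follows that
\[
d(d-4)=(d-4)(d+H\cdot Z)+\sum m_i\,R_i\cdot B .
\]
Since $H\cdot Z\ge0$ and $R_i\cdot B\ge0$, all $R_i\cdot B$ vanish. Thus $\rho$ contracts every $R_i$, and $\Phi$ is a morphism. The class $H+Z$ of $\Phi^*\mathcal O(1)$ has no base points and has square $d$. Hence
\[
d=(H+Z)^2\ge(H+Z)\cdot H=d+H\cdot Z,
\]
and $Z=0$ because $H$ is ample.

All sections of $\mathcal O_X(1)$ are linear forms. In homogeneous coordinates $[u:v:t:w]$ we therefore have $\Phi=[\ell_u:\ell_v:\ell_t:\ell_w]$, and these forms are independent because $\wt X$ is not a plane. The quadric $w\ell_t-t\ell_w$ vanishes on $X$, hence identically. So $(\ell_t,\ell_w)$ is a multiple of $(t,w)$, and $\Phi$ is a complex affine map preserving $t$.

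By the uniqueness in Step 3, $\Phi$ equals its complex conjugate. Finally, $\wt f\circ\Phi=cf$ for a real $c\ne0$, and $c>0$ because $D$ and $\wt D$ are both bounded. Hence $\wt D=\Phi(D)$.
\end{proof}

We can now say exactly what one direction reveals about the support.

\begin{theorem}\label{one}
Let an algebraic source of degree $d\ge4$ be given. Let $\hx$ be regular for $f$, let $\be\perp\hx$, and assume $\be\cdot\bE^\infty(\hx,\cdot)\not\equiv0$. A set $\wt D$ is the support of an algebraic source of degree at most $d$ with
\[
\be\cdot\wt\bE^\infty(\hx,k)=\be\cdot\bE^\infty(\hx,k),\qquad k\in K,
\]
if and only if $\wt D=\Phi(D)$ for an affine bijection $\Phi$ of $\R^3$ with $\hx\cdot\Phi(\by)=\hx\cdot\by$ for all $\by$.
\end{theorem}
\begin{proof}
Equal data give $A=\wt A$, so Proposition \ref{torelli} applies with $L=\wt L=1$. Conversely, take $\wt f=f\circ\Phi^{-1}$ and $\wt\bJ=|\det\Phi'|^{-1}\bJ\circ\Phi^{-1}$, and change variables in \eqref{far}.
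\end{proof}

\begin{theorem}\label{three}
Let an algebraic source of degree $d\ge4$ be given.
\begin{itemize}
\item[(i)] Let $D$ be asymmetric and let $\hx_1,\hx_2,\hx_3$ be linearly independent regular directions. Let $\be_j\perp\hx_j$. If an algebraic source of degree at most $d$ satisfies
\[
\be_j\cdot\wt\bE^\infty(\hx_j,\cdot)=\be_j\cdot\bE^\infty(\hx_j,\cdot)\not\equiv0\quad\text{on }K,\qquad j=1,2,3,
\]
then $\wt D=D$.
\item[(ii)] Assume only that $X$ and its curve at infinity are nonsingular and that $\bE^\infty\not\equiv0$ on $\bbS\times K$. Then almost every quadruple $(\hx_1,\dots,\hx_4)$ has the following property: every algebraic source of degree at most $d$ with $\wt\bE^\infty(\hx_j,\cdot)=\bE^\infty(\hx_j,\cdot)$ on $K$, $j=1,\dots,4$, has $\wt D=D$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Theorem \ref{one} gives affine maps $\Phi_j$ with $\Phi_j(D)=\wt D$ and $\hx_j\cdot\Phi_j(\by)=\hx_j\cdot\by$. They coincide because $D$ is asymmetric. A map preserving three independent linear functions is the identity.

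(ii) By Theorem \ref{generic}(ii) and analyticity in $\hx$, we may assume that the four directions are regular, that each gives nonzero data, and that any three are independent. Take $\Phi_j$ as in (i). The maps $S_j=\Phi_j^{-1}\Phi_1$ belong to the affine symmetry group of $D$, which is finite \cite{MM}. We have $S_1=\mathrm{id}$ and $\hx_j\cdot\Phi_1(\by)=\hx_j\cdot S_j(\by)$. Choose nonzero multiples $\boldsymbol\eta_j$ of $\hx_j$ with $\sum\boldsymbol\eta_j=0$. Then
\[
\sum_{j=1}^4\boldsymbol\eta_j\cdot S_j(\by)=0\qquad\text{for all }\by.
\]
For fixed $S_j$, not all equal, this is a nontrivial linear condition on the nine-dimensional space of quadruples $(\boldsymbol\eta_j)$ with sum zero. Removing the common scale, the corresponding directions form a set of dimension at most seven in $(\bbS)^4$. Outside these finitely many null sets, which depend only on $D$, every $S_j$ is the identity. Then $\Phi_1=\mathrm{id}$.
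\end{proof}

\begin{remark}
We comment on the scope of these theorems.
\begin{itemize}
\item In Theorem \ref{three}(i), $D$ is the only support of least degree that fits the data, so $d$ need not be known. If both sources satisfy the hypotheses placed on the first, we may exchange them, and the comparison of degrees is unnecessary.
\item Two directions never suffice, since a translation orthogonal to both preserves the data.
\item Some genericity is necessary for any number $m$ of directions, by a classical construction \cite[Ch.~2]{Ga}. Choose $\mathbf v_j\perp\hx_j$ so that the sums $\sum s_j\mathbf v_j$, $s_j\in\{0,1\}$, are distinct. Center small equal balls at these points and divide them according to the parity of $\sum s_j$. The two unions are algebraic supports of degree $2^m$. With a common constant current they have the same far field at every $\hx_j$.
\item Theorem \ref{one} fails for currents that are merely real analytic near the support. If two convex algebraic supports with smooth, positively curved boundaries have the same strip, the quotient of their section areas is an analytic weight that turns one set of data into the other.
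\end{itemize}
\end{remark}

To recover the current, and later the phase, we need the differential equation that the far field satisfies in $k$.

\begin{lemma}\label{ode}
Let $d\geq4$ and let $\hx$ be regular for $f$. There are monomials $b_1,\dots,b_n$ in $u,v,t$, including all those of degree at most $d-2$, with the following properties.
\begin{itemize}
\item[(i)] For every polynomial $g$, the function $I_g$ is a combination of the $I_{b_a}$ with coefficients in $\C[1/k]$. The vector $\mathbf Y=(I_{b_a})_a$ satisfies a system
\begin{equation}\label{system}
\mathbf Y'=(B_0+B_1k^{-1}+\dots+B_sk^{-s})\mathbf Y,
\end{equation}
where the $B_j$ are constant matrices and $B_0$ has eigenvalues $-it_1,\dots,-it_n$.
\item[(ii)] The $I_{b_a}$ are linearly independent over $\C(k)$. If $g$ is a polynomial with $I_g\not\equiv0$, then the minimal differential operator of $I_g$ over $\C(k)$ has order $n$ and is irreducible.
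\end{itemize}
\end{lemma}
\begin{proof}
(i) By (R1), the graded algebra $\C[u,v,t]/(f_d,\pa_uf_d,\pa_vf_d)$ has dimension $n$. Let the $b_a$ be a monomial basis. It contains all monomials of degree at most $d-2$, because the ideal begins in degree $d-1$. By induction on the degree, every polynomial can be written as
\[
g=\sum c_ab_a+h_0f+h_1f_u+h_2f_v,\qquad c_a\in\C,
\]
where each term has degree at most $\deg g$. Since $f=0$ on $\pa D$, integration by parts gives
\[
I_g=\sum c_aI_{b_a}+\frac1{ik}I_h,\qquad h=\pa_t\big[f\,(h_0-\pa_uh_1-\pa_vh_2)\big],\quad\deg h<\deg g.
\]
Iteration proves the first claim. Applied to $I_{b_a}'=-iI_{tb_a}$, it gives \eqref{system} with $B_0=-iT$, where $tb_a\equiv\sum_cT_{ac}b_c$ modulo $(f,f_u,f_v)$. Evaluate this congruence at the solution $\by_j$ of height $t_j$. The vector $(b_a(\by_j))_a$ is nonzero, since $1$ is among the $b_a$, and it is an eigenvector of $T$ with eigenvalue $t_j$.

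(ii) Let $L\ne0$ be an operator in $t$ whose coefficients are polynomials of degree less than $n$. Its leading coefficient is nonzero at some $t_a$, and no solution of $Lw=0$ is ramified there. By Lemma \ref{mono}(ii), $LP\ne0$ for every period map $P\ne0$.

Now let $I_g\not\equiv0$, and let $\mathcal L_1,\mathcal L_2$ be nonzero operators in $k$ with polynomial coefficients and of order less than $n$. Under the Fourier transform, $k$ and $\pa_k$ correspond to $-i\pa_t$ and $-it$. So $\mathcal L_1\mathcal L_2I_g$ is the transform of $L_1L_2A$, where $L_1,L_2$ are operators of the kind just considered. Then $L_1L_2P_g\ne0$, and Lemma \ref{mono} gives $L_1L_2A\ne0$. Hence $\mathcal L_1\mathcal L_2I_g\ne0$.

After clearing denominators, this shows that the minimal operator of $I_g$ has order at least $n$ and is not a product of two operators of order less than $n$. By (i), all derivatives of $I_g$ lie in the $\C(k)$-span of the $I_{b_a}$. So the order is exactly $n$. Taking $g=1$ shows that this span has dimension $n$.
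\end{proof}

\begin{theorem}\label{current}
Let two algebraic sources have the same support $D=\{f<0\}$, where $d=\deg f\ge4$, and let $\bJ,\wt\bJ$ be polynomials of degree at most $d-2$. If $\bE^\infty(\hx_j,\cdot)=\wt\bE^\infty(\hx_j,\cdot)$ on $K$ at two nonparallel regular directions, then $\bJ=\wt\bJ$. The bound $d-2$ is optimal.
\end{theorem}
\begin{proof}
By Lemma \ref{ode}(ii), the map $g\mapsto I_g$ is injective on polynomials of degree at most $d-2$. So $\be\cdot(\bJ-\wt\bJ)=0$ whenever $\be\perp\hx_1$ or $\be\perp\hx_2$, and these vectors span $\R^3$. On the other hand, the current $\nabla f$ has degree $d-1$, and integration by parts in \eqref{far} shows that its far field vanishes identically.
\end{proof}

The same injectivity shows that, for a current of degree at most $d-2$ and a regular direction, the hypothesis $\be\cdot\bE^\infty(\hx,\cdot)\not\equiv0$ simply means $\be\cdot\bJ\not\equiv0$.

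\section{Phase retrieval and uniqueness for {\bf IP2}}\label{phaseless}
In this section all currents are polynomials, of arbitrary degree. We use the following facts from differential Galois theory \cite[Ch.~1--3]{PS}. The solutions of finitely many linear differential equations over $\C(k)$, together with their derivatives, generate a Picard--Vessiot field. Its differential automorphisms over $\C(k)$ form a linear algebraic group $\Gamma$, and closed subgroups correspond to intermediate differential fields. The fixed field of the identity component $\Gamma^0$ consists of the elements algebraic over $\C(k)$. The group $\Gamma$ maps onto the Galois group of each of the equations. An equation is irreducible exactly when its group acts irreducibly on its solution space.

\begin{lemma}\label{galois}
Let $d\geq4$, let $\hx$ be strongly regular for $f$, and let $g$ be a polynomial with $I_g\not\equiv0$. Then the Galois group of the minimal equation of $I_g$ contains $SL_n(\C)$.
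\end{lemma}
\begin{proof}
By Lemma \ref{ode}, the equation is equivalent to the system \eqref{system}, and its group $\Gamma\subset GL_n(\C)$ is irreducible. Since $B_0$ has distinct eigenvalues, \eqref{system} has a basis of formal solutions
\[
\mathbf w_a=e^{-ikt_a}k^{\lambda_a}\mathbf Y_a,\qquad\lambda_a\in\C,\quad\mathbf Y_a\in\C[[1/k]]^n.
\]
We realize the Picard--Vessiot field by these solutions. The Galois group over $\C((1/k))$ is then a subgroup $\Gamma_\infty\subset\Gamma$ that is diagonal in this basis. It contains the exponential torus \cite[\S3.2]{PS}, and in particular the matrices $\operatorname{diag}(e^{zt_a})$, $z\in\C$. So the Lie algebra $\mathfrak g$ of $\Gamma$ contains $\Delta=\operatorname{diag}(t_a)$.

The system is singular only at $0$ and $\infty$. The fixed field of $\Gamma^0$ is therefore unramified elsewhere, and equals $\C(k^{1/r})$ for some $r$. Its intersection with $\C((1/k))$ is $\C(k)$, whence $\Gamma=\Gamma^0\Gamma_\infty$. A $\mathfrak g$-invariant subspace is $\Delta$-invariant and so is spanned by some of the $\mathbf w_a$. It is then invariant under $\Gamma_\infty$, hence under $\Gamma$. Thus $\mathfrak g$ acts irreducibly.

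The matrix units $N_{ab}$, $a\ne b$, are eigenvectors of $\operatorname{ad}\Delta$ with eigenvalues $t_a-t_b$, which are distinct by (R3). So $\mathfrak g$ is spanned by its diagonal elements and the $N_{ab}$ that it contains. Fix $b$. Since $[N_{ca},N_{ab}]=N_{cb}$ for $c\ne b$, the span of $\mathbf w_b$ and of all $\mathbf w_a$ with $N_{ab}\in\mathfrak g$ is $\mathfrak g$-invariant. It is therefore the whole space. Hence all $N_{ab}$ belong to $\mathfrak g$, and $\mathfrak{sl}_n\subset\mathfrak g$.
\end{proof}

For an entire function $F$, write $F^*(k)=\ov{F(\ov k)}$. If $F=I_g$, then $F^*$ is the corresponding integral for the reflected source \eqref{reflect}. A function is \emph{holonomic} if it satisfies a nontrivial linear differential equation over $\C(k)$. The next theorem shows that, up to passing to $F^*$, a holonomic solution of the phase problem reflects only finitely many zeros.

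\begin{theorem}\label{retrieval}
Let $F=I_g$ be as in Lemma \ref{galois}. Let $G$ be the Fourier transform of a compactly supported integrable function on $\R$. If $G$ is holonomic and $|G|=|F|$ on $K$, then
\[
G(k)=r(k)e^{-ick}F(k)\qquad\text{or}\qquad G(k)=r(k)e^{-ick}F^*(k)
\]
for some $c\in\R$ and some rational function $r$ of modulus one on $\R$.
\end{theorem}
\begin{proof}
By analyticity, $FF^*=GG^*$ on $\C$. Choose a disc containing no zero of $FF^*$ and no singular point of the minimal equations of $F,F^*,G,G^*$. Let $\Gamma$ be the Galois group of the field generated by the solutions of these four equations on the disc. Fix $k_0$ in the disc. For $Q\in\{F,F^*,G,G^*\}$ define
\[
\varphi_Q(\sigma)=\frac{(\sigma Q)(k_0)}{Q(k_0)},\qquad\sigma\in\Gamma^0.
\]
These are regular functions on the smooth irreducible variety $\Gamma^0$, equal to $1$ at the identity. Since each $\sigma$ is a field automorphism,
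\begin{equation}\label{product}
\varphi_F\,\varphi_{F^*}=\varphi_G\,\varphi_{G^*}.
\end{equation}

We claim that the zero divisor of $\varphi_F$ is irreducible and has multiplicity one. Let $\mathcal S$ be the solution space of the equation of $F$. By Lemma \ref{galois}, $\Gamma^0$ acts transitively on $\PP(\mathcal S)$. The orbit map $\sigma\mapsto[\sigma F]$ is thus a surjective submersion. Its fibers are cosets of a parabolic subgroup, and are connected \cite[Theorem 11.16]{Bo}. The divisor in question is the preimage of the hyperplane $\{w(k_0)=0\}$. It is therefore smooth and connected, which proves the claim. The same holds for $\varphi_{F^*}$, because $\hx$ is strongly regular for $f(-\by)$.

Comparing divisors in \eqref{product}, we obtain
\[
\varphi_G=\chi\,\varphi_F^{\nu_1}\varphi_{F^*}^{\nu_2},\qquad\nu_1,\nu_2\in\{0,1\},
\]
where $\chi$ is a regular function without zeros and $\chi(1)=1$. By Rosenlicht's theorem \cite{Ro}, such a function on a connected algebraic group is a character. There are only countably many characters, so one triple $(\nu_1,\nu_2,\chi)$ occurs for uncountably many $k_0$. For this triple put $\Psi=G/(F^{\nu_1}(F^*)^{\nu_2})$. The identity theorem gives $\sigma\Psi=\chi(\sigma)\Psi$ for all $\sigma\in\Gamma^0$.

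Thus $\Psi'/\Psi$ is fixed by $\Gamma^0$ and is algebraic over $\C(k)$. It is also meromorphic on $\C$, hence rational. So $\Psi$ has finitely many zeros and poles. As $\Psi$ is a quotient of entire functions of exponential type, Hadamard's theorem gives $\Psi=r(k)e^{\lambda k}$ with $r$ rational.

If $\nu_1=\nu_2$, then $G=\Psi$ or $G^*=1/\Psi$. In either case $G$ is a nonzero polynomial times an exponential, which contradicts the Riemann--Lebesgue lemma. Hence $\nu_1+\nu_2=1$. Then $|\Psi|=1$ on $\R$, so $\lambda$ is purely imaginary and $|r|=1$ on $\R$.
\end{proof}

The rational factor acts on $A$ through differential operators with constant coefficients, which Proposition \ref{torelli} allows. This gives the uniqueness theorem for phaseless data.

\begin{theorem}\label{four}
Consider two algebraic sources with polynomial currents and with $\deg\wt f\le d=\deg f$, $d\ge4$. Let $\hx_1,\dots,\hx_m$ be strongly regular for $f$, let $\be_j\perp\hx_j$, and assume
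\[
|\be_j\cdot\wt\bE^\infty(\hx_j,\cdot)|=|\be_j\cdot\bE^\infty(\hx_j,\cdot)|\not\equiv0\quad\text{on }K,\qquad j=1,\dots,m.
\]
\begin{itemize}
\item[(i)] For each $j$ there are an affine bijection $\Phi_j$, a sign $s_j$ and $c_j\in\R$ with $\wt D=\Phi_j(D)$ and $\hx_j\cdot\Phi_j(\by)=s_j\,\hx_j\cdot\by+c_j$.
\item[(ii)] If $m=4$, any three of the directions are linearly independent, and $D$ is asymmetric, then $\wt D=D+\mathbf h$ or $\wt D=-D+\mathbf h$ for some $\mathbf h\in\R^3$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix $j$, and let $F$ and $G$ be the integrals \eqref{radon} of the two sources. By Bernstein's theory, the integral of a polynomial times $e^{-ikt}$ over a bounded set defined by polynomial inequalities is holonomic in $k$; see \cite{Oa}. So Theorem \ref{retrieval} applies and gives $G=rF_1$, where $F_1$ is $e^{-ick}F$ or $e^{-ick}F^*$.

The function $F_1$ is the integral \eqref{radon} of a source supported on $D_1=D+c\hx_j$ or $D_1=-D+c\hx_j$, and $\hx_j$ is regular for this source. Let $A_1$ be its section integral, and write $r=q_1/q_2$ with nonzero polynomials $q_1,q_2$. Then
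\[
q_1(-i\pa_t)A_1=q_2(-i\pa_t)\wt A.
\]
By Proposition \ref{torelli}, $\wt D$ is the image of $D_1$ under an affine map preserving $\hx_j\cdot\by$. This proves (i).

(ii) By asymmetry the four maps $\Phi_j$ coincide. Their linear part $M$ satisfies $M^{\rm T}\hx_j=s_j\hx_j$. The vector $\hx_4$ is a combination of $\hx_1,\hx_2,\hx_3$ with nonzero coefficients, so all $s_j$ are equal. Hence $M=\pm\mathbb I$.
\end{proof}

\begin{remark}
We close with three comments on Theorem \ref{four}.
\begin{itemize}
\item Three directions do not suffice. Given any three, there is a linear map $M\ne\pm\mathbb I$ with $|\det M|=1$ and $M^{\rm T}\hx_j=\pm\hx_j$. With a constant current, $D$ and $MD$ have the same phaseless data at these directions. If $D$ is asymmetric, $MD$ is not a translate of $\pm D$.
\item As for phased data, the comparison of degrees can be dropped when both sources satisfy the hypotheses placed on the first.
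\item Suppose that each current is a constant vector times a scalar polynomial, say $\bJ=g\,\mathbf p$. Then $|\bE^\infty(\hx,k)|=\omega\mu\,|\hx\times\mathbf p|\,|I_g(k)|$, and the proof applies equally to the total intensity, which is the density of the radiated energy flux up to a constant \cite{JL}. We have not treated the total intensity of general polynomial currents.
\end{itemize}
\end{remark}

\end{document}
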